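# The Exact Price of Gradient Jumps in Online Learning Without Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner that knows neither the size of the gradients nor the size of the comparator must pay a penalty when the gradients jump. Cutkosky and Boahen found a two-parameter trade-off between this penalty and the $\sqrt T$ term of the regret, with upper and lower bounds that differ by a constant factor inside an exponential. We determine the trade-off for every penalty function. An explicit integral transform of the penalty gives its cost in the comparator norm, and this cost has coefficient one in both our lower and our upper bound. The cost is additive, so the $\sqrt T$ term keeps the order it has when a gradient bound is known. As consequences we obtain the sharp exponent at every point of the Cutkosky–Boahen frontier, and we extend that frontier to polynomial penalties with optimal constants.

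## 1 Problem Definition and Prior Work

An optimizer running on a stream of data seldom knows how large the gradients will become or how far away a good solution lies. In online convex optimization, the learner chooses a point $w_t$ in round $t$ and then sees a subgradient $g_t$ of a convex loss. Its regret against a point $u$ is at most
$$R_T(u)=\sum_{t=1}^T g_t\cdot(w_t-u).$$
We write $U=\|u\|$, $L_t=\max_{s\le t}\|g_s\|$ and $V_t=\sum_{s\le t}\|g_s\|^2$. The *jump* in round $t$ is $r_t=L_t/L_{t-1}$, and $\rho_T=\max_{t\le T}r_t$.

When $L_T$ is known, regret of order $L_TU\sqrt{T\log(TU)}$ is achievable and optimal (McMahan and Streeter, 2012; Orabona, 2013; Orabona and Pál, 2016). One can replace $L_T^2T$ by $V_T$ at an additive cost of order $L_TU\log(TU)$ (Cutkosky and Orabona, 2018). Without this knowledge such bounds are impossible (Cutkosky and Boahen, 2016). For $k>0$ and $\gamma\in(1/2,1]$, Cutkosky and Boahen (2017) studied bounds of the form
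$$kL_TU\sqrt T\log^\gamma(1+TU)+L_T\exp\big(c\,\chi(\rho_T)\big),\qquad \chi(r)=\Big(\frac{r}{2\gamma k^2}\Big)^{\frac1{2\gamma-1}},\tag{1}$$
with a further factor $L_{t-1}^2/V_{t-1}$ that discounts late jumps. Their lower bound has $c=\frac12\,144^{-1/(2\gamma-1)}$, and their algorithms achieve some constant $c$. At $\gamma=1$ the two values are $1/288$ and about $20$, so one penalty is a large power of the other. They asked how the frontier continues beyond $U\log U$, and which sequences can force exponential regret.

Later work avoids the exponential by charging for other quantities. Cutkosky (2019a) and Mhammedi and Koolen (2020) add $L_TU^3+L_T\sqrt{B_T}$ to the regret for known $L_T$, where $B_T=\max_{t\le T}\sum_{s\le t}\|g_s\|/L_t$ can be as large as $T$. The latter authors also show that the cubic power is necessary. Cutkosky and Mhammedi (2024) add $U^2+L_T^2$, or another conjugate pair, and match this from below up to logarithms. Simpler algorithms for an unknown gradient bound are due to Zhao et al. (2026), Kwon (2026) and Grand-Clément et al. (2026). To our knowledge, the dependence on the ratios $r_t$ in (1) has not been improved.

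We solve the problem for an arbitrary penalty. Let $Q$ be any positive nondecreasing function, and put
$$\Phi(U)=U\int_0^U\frac{\sup_{r\ge1}r\,(w-Q(r))_+}{w^2}\,dw .$$
Every algorithm that guarantees $R_T(0)\le L_TQ(\rho_T)$ can be forced to suffer regret $L_T\Phi(U)-L_TU$ (Theorem 3). Conversely, for any $\epsilon\in(0,Q(1)]$ and $\Lambda=\log(4T^3(1+U/\epsilon))$, we give a scale-free algorithm with
$$R_T(u)\le \epsilon L_T+3U\sqrt{V_T\Lambda}+10L_TU\Lambda\;+\;L_T\Phi(U)+L_TQ(\rho_T)\tag{2}$$
(Theorem 7). The first three terms are the usual regret for known $L_T$.

For $Q=e^{\chi}$ we get $\Phi(U)\le k^2U\log_+^{2\gamma}U$. Thus $k$ and $\gamma$ need not appear in any term that grows with $T$. We also show that the threshold in (1) is exactly $c=1$ (Theorems 4 and 10). For $Q(r)=\sqrt{r/8}$ we improve the added terms of Mhammedi and Koolen to $L_TU^3+L_T\sqrt{\min(\rho_T,B_T)}$.

## 2 Notation and Setup

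The domain is a real Hilbert space and the losses are linear. Lower bounds are stated on $\mathbb R$, and they extend to higher dimensions by keeping all gradients on one line. A learner can play $0$ and ignore all rounds before the first nonzero gradient, so we assume $g_1\ne0$ and set $L_0=L_1$. We write $x_+=\max(x,0)$ and $\log_+x=\log\max(x,1)$. A maximum over an empty set is $0$. An algorithm is *scale-free* if its predictions are unchanged when all gradients are multiplied by one positive number. Proofs missing from the main text are in the appendices.

It takes no extra work to let the penalty depend on both the old and the new gradient size.

**Definition 1.** A *penalty* with base value $p\in(0,\infty)$ is a function $P(L,L')\in[p,\infty]$, defined for $0<L\le L'$, that is nonincreasing in $L$ and satisfies $P(L,L)=p$. We write $P_t=P(L_{t-1},L_t)$ and $P_T^*=\max_{t\le T}P_t$. For $K,U\ge0$ define
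$$b_L(K)=\inf_{L'\ge L}\Big[P(L,L')+\frac K{L'}\Big],\qquad \tau_L(K)=\int_0^K\frac{dx}{b_L(x)},$$
$$\Phi_{L,T}(U)=\max\{U\tau_L(K)-K:\ K\ge0,\ \tau_L(K)\le LT\},\qquad \Phi_L(U)=\sup_T\Phi_{L,T}(U).$$
A *ratio penalty* has the form $P(L,L')=Q(L'/L)$ with $Q$ nondecreasing. In that case $p=Q(1)$ and $P^*_T=Q(\rho_T)$.

A learner that has won $K$ so far can afford a prediction of size at most $b_L(K)$. It therefore needs gradients of total size at least $\tau_L(K)$ to win $K$, and on those gradients the comparator can win $U\tau_L(K)$.

**Proposition 2.** For every penalty:

1. $b_L$ is continuous, concave and nondecreasing, with $p\le b_L(K)\le p+K/L$. The ratio $b_L(K)/(p+K/L)$ is nonincreasing in $K$. The function $\tau_L$ is an increasing bijection of $[0,\infty)$.
2. $b_L(K)$ is nonincreasing in $L$.
3. With $E_L(w)=\sup_{L'\ge L}L'(w-P(L,L'))_+$, we have $\Phi_L(U)=U\int_0^UE_L(w)w^{-2}\,dw$.

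In particular, a ratio penalty has $\Phi_L=L\Phi$, with $\Phi$ as in Section 1.

*Proof.* The function $b_L$ is an infimum of affine functions with intercepts at least $p$ and slopes in $(0,1/L]$. One of them is $p+K/L$, and each of them divided by $p+K/L$ is nonincreasing. This gives part 1.

For part 2, let $L<\tilde L$. A term of $b_L(K)$ with $L'\ge\tilde L$ is at least the corresponding term of $b_{\tilde L}(K)$. A term with $L'<\tilde L$ is at least $p+K/\tilde L\ge b_{\tilde L}(K)$.

For part 3, monotonicity of $b_L$ gives $\Phi_L(U)=\int_0^\infty(U/b_L(x)-1)_+\,dx$. Also $(U/b-1)_+=U\int_0^U\mathbf 1\{b<w\}w^{-2}dw$, and $\{x\ge0:b_L(x)<w\}=[0,E_L(w))$. Exchanging the integrals finishes the proof. ∎

## 3 An Exact Frontier of Lower Bounds

We first bound the cost of an arbitrary penalty, and then apply the bound to (1). Both results hold in expectation for randomized algorithms, with deterministic gradient sequences.

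### 3.1 Trade-offs for an arbitrary penalty

We use the adversary of Cutkosky and Boahen (2016, 2017), which repeats one gradient and may end with a large gradient of the opposite sign. Their analysis considers one size for this last gradient at each time. We use the constraints from all sizes at once.

**Theorem 3.** Fix a penalty $P$ and $L>0$. Suppose that an algorithm on $\mathbb R$ satisfies $R_T(0)\le L_TP_T^*$ for every $T$ and every sequence with $|g_1|=L$. Then for every $U\ge0$:

1. If $g_1=\dots=g_n=-L$ and $\tau_L(K)\ge nL$, then $R_n(U)\ge nLU-K$.
2. For every $T$ there are a sequence with $L_1=L_T=L$ and a point $u$ with $|u|=U$ such that
$$R_T(u)\ge\Phi_{L,T}(U)-LU .$$

The sequences in the conclusion contain no jump at all. The learner pays $\Phi$ for being prepared for one.

### 3.2 Trade-offs in $k$ and $\gamma$

**Theorem 4.** Let $\gamma\in(1/2,1]$, $c\in(0,1)$ and $k,C,T_0>0$. For every algorithm on $\mathbb R$ there are $T>T_0$, a sequence $g_1,\dots,g_T$ and a point $u$ such that
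$$R_T(u)>kL_TU\sqrt T\log^\gamma(1+TU)+CL_T\exp\big(c\,\chi(\rho_T)\big).$$

Theorem 10 will show that this statement is false for every $c>1$.

## 4 Regret Analysis with a Bank

Our algorithm confines a standard learner to a ball. The radius of the ball is the largest that the argument of Section 3 allows.

### 4.1 A base learner

The base learner receives a *hint* $h_t\ge h_{t-1}$, plays $x_t$, and then sees a gradient $z_t$ with $\|z_t\|\le h_t$. From now on
$$\Lambda=\log\big(4T^3(1+U/\epsilon)\big)\ge\log4 .$$

**Proposition 5.** For every $\epsilon>0$ there is a base learner such that, for all $T$ and $u$,
$$\sum_{t=1}^Tz_t\cdot(x_t-u)\le\epsilon\max_{t\le T}\|z_t\|+3U\sqrt{\Lambda\textstyle\sum_{t\le T}\|z_t\|^2}+7h_TU\Lambda .$$
It uses $O(1+\log t)$ vector operations in round $t$. Its predictions are unchanged when hints and gradients are rescaled together.

Bounds of this kind are known (Mhammedi and Koolen, 2020; Jacobsen and Cutkosky, 2022). We include a proof because Theorem 10 needs the first term to be independent of the hints.

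### 4.2 Paying for the radius

Clipping the gradients and projecting onto a growing ball is an idea of Cutkosky (2019a). Deleting the part of a gradient that pushes out of the ball comes from the constraint reduction of Cutkosky (2020), which refines that of Cutkosky and Orabona (2018). What we add is the rule for the radius and its analysis. The deleted part of each gradient earns a reward that the base learner never sees. We deposit this reward in a bank, let the balance set the radius, and draw on the bank when a jump costs more than the penalty allows.

**Definition 6.** The *bank algorithm* takes a penalty $P$, a number $\epsilon\in(0,p]$ and a nondecreasing sequence $\kappa_t\ge1$. In round 1 it plays $w_1=0$, gives $h_1=0$ and $z_1=0$ to the learner of Proposition 5, and sets $K_1=0$. In round $t\ge2$:

1. Give the base learner the hint $h_t=\kappa_tL_{t-1}$ and receive $x_t$. Let $e_t=x_t/\|x_t\|$, with $e_t=0$ if $x_t=0$.
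2. Set $D_t=b_{L_{t-1}}(K_{t-1})$ and play $w_t=\min(\|x_t\|,D_t)\,e_t$.
3. Receive $g_t$. Let $\bar g_t$ be its projection onto the ball of radius $h_t$, and let $j_t=(\|g_t\|-h_t)_+$.
4. Set $m_t=(-\bar g_t\cdot e_t)_+$ if $\|x_t\|>D_t$, and $m_t=0$ otherwise. Give the base learner $z_t=\bar g_t+m_te_t$.
5. Set $K_t=K_{t-1}+m_tD_t-j_t(D_t-P_t)_+$.

The balance $K_t$ is never negative (Lemma 15), so the algorithm is well defined. For a ratio penalty it is scale-free. We take $\kappa_t=1$ everywhere except in Theorem 10.

**Theorem 7.** For every gradient sequence, every $T$ and every $u$, the bank algorithm satisfies
$$R_T(u)\le\epsilon L_T+3U\sqrt{V_T\Lambda}+10\kappa_TL_TU\Lambda+\Phi_{L_T,T}(U)+J_T,$$
where
$$J_T=\sum_{t=2}^T\big(\|g_t\|-\kappa_tL_{t-1}\big)_+\min(P_t,D_t)\le L_TP_T^* .$$

The terms $\Phi_{L_T,T}(U)$ and $L_TP_T^*$ have the same coefficients as in Theorem 3.

The main difficulty is that the adversary can jump many times. Each jump may take most of the balance, after which the radius has to be earned again. We show that a jump by a factor $r_t$ undoes only $O(L_t\log\min(r_t,T))$ of the progress, measured in total gradient size. These setbacks add up to $O(L_T\log T)$, whatever the penalty.

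## 5 Optimal Algorithms

Theorems 3 and 7 identify $\Phi_L$ as the best possible cost. The next statement says that a larger constant on the $\sqrt T$ term cannot reduce it.

**Corollary 8.** Let $P$ be a finite penalty such that, for each $L$, $P(L,L')\to\infty$ as $L'\to\infty$. Call a function $\Psi$ with $\Psi(0,\cdot)=0$ *attainable* if some algorithm and constant $C>0$ guarantee, for all sequences, $T$ and $u$,
$$R_T(u)\le CL_T\Big(1+U\sqrt{T\log(e+TU)}\Big)+\Psi(U,L_T)+L_TP_T^* .$$
Then $\Psi(U,L)=\Phi_L(U)$ is attainable. Conversely, for every attainable $\Psi$, every $L>0$ and every $\theta\in(0,1)$,
$$\Psi(U,L)\ge\Phi_L(\theta U)\quad\text{for all large }U.$$
The converse needs the guarantee only on sequences with $\|g_1\|=L$.

Below, a coefficient is called *optimal* if no smaller one is attainable with the same penalty. We begin with exponential penalties.

**Corollary 9.** Let $k>0$ and $\gamma>1/2$. With $Q=e^\chi$ and $\epsilon=1$, the bank algorithm satisfies
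$$R_T(u)\le L_T+3U\sqrt{V_T\Lambda}+10L_TU\Lambda+k^2L_TU\log_+^{2\gamma}U+L_Te^{\chi(\rho_T)},$$
and the coefficient $k^2$ is optimal.

*Proof.* If $Q(r)<w$ then $r<2\gamma k^2\log^{2\gamma-1}w$. Hence $E_1(w)\le2\gamma k^2w\log_+^{2\gamma-1}w$, and integration gives $\Phi(U)\le k^2U\log_+^{2\gamma}U$. Choosing $r$ with $Q(r)=w/\log w$ shows that both bounds are asymptotic equalities. Now apply Theorem 7 and Corollary 8. ∎

For fixed $u$ and bounded jumps this bound grows like $\sqrt{V_T\log T}+L_T\log T$, whereas (1) grows like $kL_T\sqrt T\log^\gamma T$. The shape of (1) is recovered from the inequality $\min(T,k^2\log_+^{2\gamma}U)\le k\sqrt T\log_+^\gamma U$. Larger hints also recover the discount for late jumps, and make sufficiently late jumps free.

**Theorem 10.** Let $k>0$, $\gamma\in(1/2,1]$ and $c>1$. There are a scale-free algorithm and constants $C,\kappa>0$, depending only on $k,\gamma,c$, such that for all sequences, $T$ and $u$,
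$$R_T(u)\le kL_TU\sqrt T\log^\gamma(1+TU)+CL_T+CL_T\max_{\substack{2\le t\le T\\ r_t>\kappa t^{1-1/(2\gamma)}}}\frac{L_{t-1}^2}{V_{t-1}}\exp\big(c\,\chi(r_t)\big).$$

Together with Theorem 4, this shows that $\chi$ is the sharp exponent for every $k$ and $\gamma$. It also shows that the exponential term requires a jump of order $t^{1-1/(2\gamma)}$ in some round $t$. Jumps of this order are sufficient, since the adversary of Cutkosky and Boahen (2017, Theorem 2) uses them.

Polynomial penalties continue the frontier to every power of $U$ above the first.

**Corollary 11.** Let $a,q>0$. With $Q(r)=ar^q$ and $\epsilon=a$, the bank algorithm satisfies
$$R_T(u)\le aL_T+3U\sqrt{V_T\Lambda}+10L_TU\Lambda+\frac{q^2}{(1+q)^{1+1/q}}\,\frac{L_TU^{1+1/q}}{a^{1/q}}+aL_T\min\big(\rho_T^q,\ 2(2B_T)^q\big),$$
and the coefficient of $L_TU^{1+1/q}$ is optimal.

*Proof.* Maximizing $r(w-ar^q)$ over all $r>0$ gives
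$$E_1(w)\le\frac{q}{1+q}\,w\Big(\frac w{a(1+q)}\Big)^{1/q},$$
with equality for $w\ge a(1+q)$. Integration gives the stated term as an upper bound on $L_T\Phi(U)$, and the two are asymptotically equal. Corollary 8 gives optimality.

By Theorem 7, it remains to show that $D_t\le2Q(2B_T)$ for $2\le t\le T$. This holds for $D_2=Q(1)$. If it holds up to round $t$, then $K_t\le\sum_{s=2}^tm_sD_s\le2Q(2B_T)B_TL_t$. Taking $L'=2B_TL_t$ in the definition of $b_{L_t}$ gives $D_{t+1}\le2Q(2B_T)$. ∎

For $q=1/2$ and $a=1/\sqrt8$, the last two terms are
$$\tfrac{16}{27}L_TU^3+L_T\sqrt{\min(\rho_T/8,\,B_T)}.$$
This never exceeds the $L_TU^3+L_T\sqrt{B_T}$ of Mhammedi and Koolen (2020). When the jumps are bounded, it lowers the guarantee at the origin from $O(L_T\sqrt T)$ to $O(L_T)$, however much the gradients grow in total.

The quadratic trade-off of Cutkosky and Mhammedi (2024) lies on the same frontier. Take $P(L,L')=p+L'/\eta$ for $L'>L$. Then $E_L(w)\le\eta w^2/4+Lw\mathbf 1\{w>p\}$ and $E_L(w)\sim\eta w^2/4$. Hence the last two terms in Theorem 7 total at most
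$$\eta U^2/4+L_T^2/\eta+pL_T+L_TU\Lambda.$$
The two quadratic terms already arise in the analysis of Zhao et al. (2026). Corollary 8 adds that the coefficient $1/4$ is optimal, because $L_T^2/\eta\le L_T(P_T^*+L_1/\eta)$.

## 6 FreeBank

We now write out the algorithm of Corollary 9 for $\gamma=1$, which we call FreeBank. Its radius is the minimum over $r\ge1$ of the convex function $e^{r/2k^2}+K/(rL)$. The stationary point solves $r^2e^{r/2k^2}=2k^2K/L$, so it is given by the Lambert function $W_0$.

> **Algorithm 1: FreeBank**
>
> **Input:** $k>0$. Use the base learner of Appendix B with $\epsilon=1$.
>
> Play $w_1=0$, receive $g_1$, and set $K=0$. Give the base learner $h_1=0$ and $z_1=0$.
>
> **For** $t=2,3,\dots$:
>
> 1. Set $s=\max\big(1,\ 4k^2W_0\big(\sqrt{K/(8k^2L_{t-1})}\big)\big)$ and $D=\exp(s/2k^2)+K/(sL_{t-1})$.
> 2. Give the base learner the hint $L_{t-1}$ and receive $x_t=\|x_t\|e_t$.
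> 3. Play $w_t=\min(\|x_t\|,D)e_t$, receive $g_t$, and set $\bar g_t=g_t/r_t$.
> 4. Set $m=\mathbf 1\{\|x_t\|>D\}(-\bar g_t\cdot e_t)_+$ and give the base learner $\bar g_t+me_t$.
> 5. Update $K\leftarrow K+mD-(L_t-L_{t-1})\big(D-\exp(r_t/2k^2)\big)_+$.

**Theorem 12.** With $\Lambda=\log(4T^3(1+U))$, FreeBank satisfies
$$R_T(u)\le3U\sqrt{V_T\Lambda}+10L_TU\Lambda+k^2L_TU\log_+^2U+L_T+\sum_{t=2}^T(L_t-L_{t-1})\exp\Big(\frac{r_t}{2k^2}\Big).$$

*Proof.* This is Theorem 7 with $\kappa_t=1$, combined with the bound on $\Phi$ from the proof of Corollary 9. ∎

For example, $k^2=1/2$ gives a penalty of at most $L_Te^{\rho_T}$ at an additive cost of $\frac12L_TU\log_+^2U$. With the same exponent, the bound for FreeRex (Cutkosky and Boahen, 2017) has a full logarithm multiplying $U\sqrt{10V_T+5L_T\max_t\|g_1+\dots+g_t\|}$.

## 7 Conclusions

A penalty $P$ for gradient jumps costs $\Phi_L(U)$ in the comparator norm, and one algorithm attains this cost for every $P$. This fixes the exponent in the frontier of Cutkosky and Boahen, removes $k$ and $\gamma$ from the $\sqrt T$ term, and places exponential, cubic and quadratic trade-offs on a single frontier.

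We have not optimized the constants in the terms that are already present for known $L_T$. Nor do we claim that $\Phi_L(U)$ and $U\sqrt{V_T\Lambda}$ must both be paid in full at the same horizon. The exact leading constant when they are comparable remains open.

## Appendix A: Lower Bound Proofs

**Proof of Theorem 3.** Let $\hat w_t$ be the expected prediction after $t-1$ gradients equal to $-L$, and let $S_n=L\sum_{t\le n}\hat w_t$. Define $\bar S_0=0$ and $\bar S_{n+1}=\bar S_n+Lb_L(\bar S_n)$. We claim that $S_n\le\bar S_n$ for all $n$.

The one-round sequence $g_1=L$ gives $\hat w_1\le p=b_L(0)$, which is the claim for $n=1$. Suppose the claim holds for some $n\ge1$. Follow $n$ gradients equal to $-L$ by $g_{n+1}=L'\ge L$. The hypothesis gives
$$L'\hat w_{n+1}-S_n\le L'P(L,L').$$
Since $\hat w_{n+1}$ does not depend on $L'$, we get $\hat w_{n+1}\le b_L(\bar S_n)$. This proves the claim for $n+1$.

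As $b_L$ is nondecreasing, $\tau_L(\bar S_{n+1})-\tau_L(\bar S_n)\le L$. Hence $\tau_L(\bar S_n)\le nL$. If $\tau_L(K)\ge nL$, then $S_n\le\bar S_n\le K$, and so $R_n(U)=nLU-S_n\ge nLU-K$. This is part 1.

For part 2, let $K$ attain $\Phi_{L,T}(U)$ and put $n=\lfloor\tau_L(K)/L\rfloor\le T$. If $n\ge1$, play $-L$ for $n$ rounds and $0$ afterwards. By part 1, the regret against $U$ is at least $U\tau_L(K)-LU-K$. If $n=0$, then $\Phi_{L,T}(U)-LU\le0$. In that case one of $g_1=\pm L$, followed by zeros, gives nonnegative regret against $U$. ∎

**Proof of Theorem 4.** Suppose the reverse inequality holds for all $T>T_0$, all sequences and all $u$. Appending zero gradients does not change $R_T(0)$, $L_T$ or $\rho_T$. So the hypothesis of Theorem 3 holds for all $T$, with $L=1$ and the ratio penalty
$$Q(r)=Ce^{c\chi(r)}=C\exp\Big[\Big(\frac r{2\gamma k_1^2}\Big)^{1/\nu}\Big],\qquad\nu=2\gamma-1,\quad k_1=kc^{-\nu/2}>k .$$

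Fix $k<k_3<k_2<k_1$. For large $x$ take $r=2\gamma k_2^2\log^\nu x$. Then $Q(r)=Cx^{(k_2/k_1)^{2/\nu}}=o(x/r)$, so $b_1(x)\le(1+o(1))x/r$. Integrating,
$$\tau_1(U)\ge(1-o(1))\,k_2^2\log^{2\gamma}U\qquad(U\to\infty).$$

Let $T=\lfloor k_3^2\log^{2\gamma}U\rfloor$. For large $U$ we have $T_0<T\le\tau_1(U)$. Part 1 of Theorem 3 with $K=U$ gives $R_T(U)\ge(T-1)U$ on the constant sequence. On that sequence the assumed upper bound equals
$$kU\sqrt T\log^\gamma(1+TU)+Q(1)=(k/k_3+o(1))\,TU .$$
Since $k<k_3$, this is a contradiction. ∎

## Appendix B: Proof of Proposition 5

The construction uses standard ingredients: exponential potentials with a second-order correction at several learning rates (as in Koolen and van Erven, 2015), combined by adding their predictions (Cutkosky, 2019b).

**The learner.** Let $F(\theta)=\cosh\|\theta\|$ and $Z_t=\sum_{s\le t}\|z_s\|$. At the end of round $t$ we create a *bettor* if $Z_t$ is positive and at least twice the scale of every bettor created before. The new bettor has scale $\sigma=Z_t$, stake $\alpha=\epsilon/(2t^3)$ and state $(\theta,v)=(0,0)$.

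In each later round $s$ with $3h_s\le\sigma$, the bettor proposes $\alpha e^{-v}\nabla F(\theta)$ and then updates
$$\theta\leftarrow\theta-z_s/\sigma,\qquad v\leftarrow v+\|z_s\|^2/\sigma^2 .$$
It is removed as soon as $3h_s>\sigma$. The prediction $x_s$ is the sum of the proposals.

The scales active in round $t$ lie in $[3h_t,th_t]$ and differ by factors of at least two. Hence there are at most $\log_2t$ of them. Invariance under rescaling is immediate.

**One bettor.** The Hessian of $F$ has eigenvalues $\cosh\|\theta\|$ and $\sinh\|\theta\|/\|\theta\|$, both at most $F(\theta)$. Let $\|\delta\|=d\le1/3$ and $y=\nabla F(\theta)\cdot\delta/F(\theta)$, so that $|y|\le1/3$. Since $F(\theta+s\delta)\le e^{sd}F(\theta)$ for $s\ge0$, Taylor's formula gives
$$\frac{F(\theta+\delta)}{F(\theta)}\le1+y+(e^d-1-d)\le1+y+\tfrac23d^2\le(1+y)e^{d^2}.$$
Take $\delta=-z_s/\sigma$. The inequality then says that the bettor's loss in round $s$ is at most the decrease of $\alpha\sigma e^{-v}F(\theta)$. Its total loss is therefore at most $\alpha\sigma-\alpha\sigma e^{-v}F(\theta)$, evaluated at its final state.

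A bettor created in round $t$ has $\alpha\sigma\le\epsilon\max_{s\le t}\|z_s\|/(2t^2)$. So the terms $\alpha\sigma$ sum to at most $A:=\epsilon\max_{s\le T}\|z_s\|$.

**The regret.** We may assume $h_T>0$ and $U>0$. Put $V=\sum_{t\le T}\|z_t\|^2$ and $\sigma_*=\max(3h_T,\sqrt{V/\Lambda})$. If no bettor of scale at least $\sigma_*$ has been created by the end of round $t$, then $Z_t\le2\sigma_*$. If this is the case for $t=T$, the regret is at most $A+2\sigma_*U$, which suffices.

Otherwise consider the first such bettor. It has $\sigma_*\le\sigma\le2\sigma_*+h_T$ and is not removed by round $T$. The gradients up to its creation have total size $\sigma$, and the later ones sum to $-\sigma\theta$. Hence the regret is at most
$$A+\sigma\Big(U+U\|\theta\|-\tfrac\alpha2e^{\|\theta\|-v}\Big)\le A+\sigma U\Big(v+\log\frac{2U}\alpha\Big)\le A+U\Big(\frac V\sigma+\sigma\Lambda\Big).$$
Here we used $Us-\frac\alpha2e^s\le U\log(2U/\alpha)-U$ for all real $s$. Finally, $V/\sigma\le\sqrt{V\Lambda}$ and $\sigma\Lambda\le2\sqrt{V\Lambda}+7h_T\Lambda$. ∎

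## Appendix C: Proof of Theorem 7

The first lemma separates the regret of the base learner from that of the radius.

**Lemma 13.** For $t\ge2$ we have $\|z_t\|\le\min(h_t,\|g_t\|)$ and
$$g_t\cdot(w_t-u)\le z_t\cdot(x_t-u)+m_t(U-D_t)+j_t(U+D_t).$$

*Proof.* Suppose $m_t>0$. Then $z_t$ is the component of $\bar g_t$ orthogonal to $e_t$, so $z_t\cdot x_t=0$, while $\bar g_t\cdot w_t=-m_tD_t$. Suppose $m_t=0$. Then $z_t=\bar g_t$, and either $w_t=x_t$ or $\bar g_t\cdot e_t\ge0$. In both cases
$$\|z_t\|\le\|\bar g_t\|,\qquad \bar g_t\cdot w_t\le z_t\cdot x_t-m_tD_t .$$
Add to the last inequality the bounds $-\bar g_t\cdot u\le-z_t\cdot u+m_tU$ and $(g_t-\bar g_t)\cdot(w_t-u)\le j_t(D_t+U)$. ∎

We measure the progress of the bank by
$$\Theta_L(K)=\tau_L(K)+L\log\Big(1+\frac K{pL}\Big).$$
This is nonnegative and increasing in $K$. It is also nondecreasing in $L$. For the first term this is part 2 of Proposition 2, and for the second it holds because $\log(1+x)/x$ is decreasing.

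**Lemma 14.** Let $K\ge0$ and $L'=rL$ with $r\ge1$.

1. For $m\ge0$, we have $\Theta_L(K+mb_L(K))\ge\Theta_L(K)+\min(m,L)$.
2. If $0\le c\le(L'-L)\big(b_L(K)-P(L,L')\big)_+$, then $K-c\ge K/r$ and
$$\Theta_L(K-c)\ge\Theta_L(K)-(L'+L)\log r .$$

*Proof.* For part 1, monotonicity lets us assume $m\le L$. Put $K^+=K+mb_L(K)$ and $q=(p+K^+/L)/(p+K/L)\ge1$. Proposition 2 gives $b_L(K^+)\le qb_L(K)$. Therefore
$$\tau_L(K^+)-\tau_L(K)\ge m/q\ge m-m\log q\ge m-L\log q .$$
The second term of $\Theta_L$ increases by exactly $L\log q$.

For part 2, assume $c>0$, as otherwise there is nothing to prove. The definition of $b_L$ gives $b_L(K)-P(L,L')\le K/L'$. Hence $c\le(1-1/r)K$, which is the first claim. It follows that the second term of $\Theta_L$ decreases by at most $L\log r$.

Concavity gives $b_L(x)\ge xb_L(K)/K$ for $x\le K$. Convexity gives $-\log(1-y)\le y\log(r)/(1-1/r)$ for $0\le y\le1-1/r$. Using these two facts and then $c\le(L'-L)b_L(K)$,
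$$\tau_L(K)-\tau_L(K-c)\le\frac K{b_L(K)}\log\frac K{K-c}\le\frac c{b_L(K)}\cdot\frac{\log r}{1-1/r}\le L'\log r .$$
This proves part 2. ∎

Let $M_t=L_1+\sum_{s=2}^t(m_s+j_s)$, the total gradient size withheld from the base learner. From the definitions,
$$m_t+j_t\le\|g_t\|\le L_t,\qquad j_t\le L_t-L_{t-1}.\tag{3}$$

**Lemma 15.** For $1\le t\le T$ we have $K_t\ge0$ and $M_t\le\Theta_{L_t}(K_t)+(3+\log T)L_t$.

*Proof.* Both claims hold for $t=1$. Assume them for $t-1$, and write $L=L_{t-1}$, $L'=L_t$ and $K^+=K_{t-1}+m_tD_t$. By (3) and $D_t\le b_L(K^+)$, part 2 of Lemma 14 applies at $K^+$ with $c=j_t(D_t-P_t)_+$. Thus $K_t\ge0$.

If $r_t\ge T$, then (3) gives $M_t\le(t-1)L+L'\le2L'$, and the second claim holds.

Suppose $r_t<T$. Monotonicity in $L$ and both parts of Lemma 14 give
$$\Theta_{L'}(K_t)\ge\Theta_L(K_t)\ge\Theta_L(K_{t-1})+\min(m_t,L)-(L'+L)\log r_t .$$
Since $L\log r_t\le L'-L$, we have $(L'+L)\log r_t\le(L'-L)(2+\log T)$. By (3), $m_t+j_t\le\min(m_t,L)+L'-L$. Therefore
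$$M_t-M_{t-1}\le\Theta_{L'}(K_t)-\Theta_L(K_{t-1})+(3+\log T)(L'-L),$$
which completes the induction. ∎

**Proof of Theorem 7.** Write $L=L_T$. The first round has regret at most $L_1U$. Sum Lemma 13 over the other rounds, and use $D_t=\min(D_t,P_t)+(D_t-P_t)_+$ together with the update of $K_t$. This gives
$$R_T(u)\le\sum_{t=1}^Tz_t\cdot(x_t-u)+UM_T-K_T+J_T .\tag{4}$$
The bound $J_T\le LP_T^*$ follows from (3).

Let $\bar K=\tau_L^{-1}(LT)$ and $K'=\min(K_T,\bar K)$. Then
$$M_T\le\Theta_L(K')+(3+\log T)L.$$
Indeed, if $K'=K_T$ this is Lemma 15, and otherwise $\Theta_L(K')\ge LT\ge M_T$. With $H(K)=U\Theta_L(K)-K$, it follows that
$$UM_T-K_T\le\max_{0\le K\le\bar K}H(K)+(3+\log T)LU .$$

Let $K$ attain this maximum. If $K>0$, then
$$0\le H'(K)=\frac U{b_L(K)}+\frac U{p+K/L}-1\le\frac{2U}{b_L(K)}-1 .$$
So $b_L(K)\le2U$, and $K\le b_L(K)\tau_L(K)\le2ULT$. The bound $K\le 2ULT$ also holds if $K=0$. Hence $H(K)\le\Phi_{L,T}(U)+LU\log(1+2UT/p)$.

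Since $\epsilon\le p$ and $\Lambda\ge\log4$,
$$3+\log T+\log(1+2UT/p)\le3-\log2+\Lambda\le3\Lambda .$$
Thus $UM_T-K_T\le\Phi_{L,T}(U)+3LU\Lambda$. Substitute this into (4), and apply Proposition 5 with $\|z_t\|\le\|g_t\|$ and $h_T\le\kappa_TL$. ∎

## Appendix D: Proofs of Corollary 8 and Theorem 10

Both proofs use two elementary facts. The first is
$$R_T(u)\le R_T(0)+L_TUT.\tag{5}$$
The second is that, for a constant $A$ depending only on $\epsilon$,
$$\text{either}\quad U\sqrt T\,\Lambda\le A\quad\text{or}\quad\Lambda\le A\log(1+TU).\tag{6}$$
To see (6), suppose first that $U<T^{-3/4}$. Then $U\sqrt T\Lambda\le T^{-1/4}\log(4T^3(1+1/\epsilon))$, which is bounded. Otherwise $TU\ge T^{1/4}\ge1$. Then $4T^3(1+U)\le(1+TU)^{15}$ and $\log(1+TU)\ge\log2$, which give the second alternative.

**Proof of Corollary 8.** Run the bank algorithm with $\epsilon=p$. If $\Lambda\le T$, apply Theorem 7 at $u$. If $\Lambda>T$, apply it at $0$ and use (5). In both cases
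$$R_T(u)\le pL_T+13L_TU\sqrt{T\Lambda}+\Phi_{L_T}(U)+L_TP_T^* .$$
By (6), $\Phi_L(U)$ is attainable.

For the converse, fix $L$ and $\theta$. Finiteness of $P$ gives $b_L(K)/K\to0$, and therefore $\tau_L(K)/\log K\to\infty$. For any $N\ge L$ we have $b_L(K)\ge\min\big(K/N,\ \inf_{L'\ge N}P(L,L')\big)$, so $b_L(K)\to\infty$.

The guarantee at $u=0$ is the hypothesis of Theorem 3 for the penalty $P+C$. For this penalty, $\tau_L$ is replaced by $\tilde\tau(K)=\int_0^Kdx/(b_L(x)+C)$. Since $b_L$ and $\tau_L$ tend to infinity, $\tilde\tau(K)\sim\tau_L(K)$.

For large $U$, choose $K$ with $b_L(K)=\theta U$. Then $\Phi_L(\theta U)=\theta U\tau_L(K)-K$ and $K\ge L(\theta U-p)$. Put $T=\lceil\tilde\tau(K)/L\rceil$. As $U\to\infty$, we have $LT\sim\tau_L(K)$ and $T/\log U\to\infty$. Theorem 3 gives a sequence with $L_1=L_T=L$ on which the regret is at least
$$U\tilde\tau(K)-K-LU=\Phi_L(\theta U)+(1-\theta-o(1))LUT .$$
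Because $\log(e+TU)=o(T)$, the guarantee on this sequence is $\Psi(U,L)+o(LUT)$. Hence $\Psi(U,L)\ge\Phi_L(\theta U)$ for large $U$. ∎

**Proof of Theorem 10.** Fix $c_1\in(1,c)$. Put $a=1-1/(2\gamma)$, $k_1=kc_1^{-(2\gamma-1)/2}<k$ and $\lambda=\log(1+TU)$. Run the bank algorithm with $Q=e^{c_1\chi}$, $\epsilon=1$ and $\kappa_t=\max(1,\kappa t^a)$, where $\kappa$ is chosen below.

This $Q$ is the penalty of Corollary 9 with $k_1$ in place of $k$, so $\Phi(U)\le k_1^2U\lambda^{2\gamma}$. Theorem 7 and (5) give
$$R_T(u)\le L_T+J_T+L_TU\min\Big(T,\ 3\sqrt{T\Lambda}+10\Lambda+10\kappa T^a\Lambda+k_1^2\lambda^{2\gamma}\Big).$$
The function $\min(T,\cdot)$ is subadditive. Apply $\min(T,x)\le\sqrt{Tx}$ to the second and fourth terms, and $\min(T,x)\le T^{1-\gamma}x^\gamma$ to the third. Since $1-\gamma+a\gamma=1/2$,
$$R_T(u)\le L_T+J_T+L_TU\sqrt T\Big(7\sqrt\Lambda+(10\kappa\Lambda)^\gamma+k_1\lambda^\gamma\Big).\tag{7}$$

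With $A$ from (6), choose $\kappa$ so that $(10\kappa A)^\gamma=(k-k_1)/2$. As $\gamma>1/2$, there is $\lambda_0$ such that $7\sqrt{A\lambda}\le(k-k_1)\lambda^\gamma/2$ for all $\lambda\ge\lambda_0$. There are three cases.

- If $\lambda<\lambda_0$, then (5) gives $R_T(u)\le L_T+J_T+e^{\lambda_0}L_T$.
- If $U\sqrt T\Lambda\le A$, the first two terms in the parentheses of (7) contribute at most $(7+(10\kappa)^\gamma)AL_T$.
- Otherwise $\lambda\ge\lambda_0$ and $\Lambda\le A\lambda$, and the sum in the parentheses is at most $k\lambda^\gamma$.

In every case $R_T(u)\le kL_TU\sqrt T\lambda^\gamma+CL_T+J_T$ for a constant $C$.

Only rounds with $r_t>\kappa t^a$ contribute to $J_T$. By (3), $J_T$ is at most $L_T$ times the largest $Q(r_t)$ among these rounds. In such a round $V_{t-1}/L_{t-1}^2\le t\le(r_t/\kappa)^{1/a}$, and so
$$Q(r_t)\le\frac{L_{t-1}^2}{V_{t-1}}\Big(\frac{r_t}\kappa\Big)^{1/a}e^{c_1\chi(r_t)}\le C\,\frac{L_{t-1}^2}{V_{t-1}}\,e^{c\chi(r_t)} .$$
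The last step holds, after enlarging $C$, because $e^{(c-c_1)\chi(r)}$ grows faster than every power of $r$. ∎
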